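# How conservative must a viable smooth distance barrier be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reactive controllers often merge $N$ moving obstacle points into one smooth distance and keep it above a margin $\lambda$. This can succeed only if the resulting safe set is viable: for every obstacle motion, some continuous trajectory must be able to stay in it. We determine how large a factor $K$ is needed for such a set to contain every point farther than $K\lambda$ from the obstacles. For sums of a radial, nonincreasing $C^2$ kernel, which include log-sum-exp and inverse-power smoothing, the best factor is $e^{\Theta(N)}$ in the plane and $\Theta(N^{1/(n-2)})$ in each dimension $n\ge3$, even if the kernel is tuned to $N$ and $\lambda$. For sums of a possibly anisotropic distance kernel that is viable at all thresholds and for all numbers of points, the best factor is $\Theta(N^2)$ in the plane, $\Theta(N/\ln N)$ in $\mathbb R^3$, and $\Theta(N^{1/(n-2)})$ for $n\ge4$. For unrestricted barriers we find the exact infimum, of order $N^{1/(n-1)}$, and approach it with an explicit smooth distance. The lower bounds need only arbitrarily slow obstacles with constant velocities. The constructions assume no actuator limit.

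## I. Introduction

A robot that follows a path among moving obstacles needs a safety condition that it can keep enforcing. Nunes, Gonçalves, Raffo, Torres and Pimenta [1] base theirs on a smooth distance to $N$ moving points. A nominal double integrator keeps that distance above a margin, and an adaptive law is used to hold the disturbed robot in a tube around the nominal one.

Their safety argument applies for as long as the nominal trajectory exists. We ask which smooth distances allow a safe trajectory to exist for all time, and how accurate they can be.

### A. Smooth distances

The half-squared distance used in [1], and credited there to earlier work of Nunes et al., is

$$D^h(p,\mathcal O)=\Big(\sum_{i=1}^N\big(\tfrac12\|p-o_i\|^2\big)^{-1/h}\Big)^{-h},\qquad h>0. \tag{1}$$

A common alternative is the log-sum-exp soft minimum [2], [3]. In both cases, safety is tested by comparing a sum of one term per point with a threshold. Accuracy alone is easy to obtain, since (1) tends to the exact value as $h\to0$. Accurate differentiable distances can also be queried efficiently [4].

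### B. Validity of barrier functions

A smooth composition need not be a valid control barrier function. Sufficient conditions for validity are given in [3], and in [5] under a strict safety hypothesis on the unsmoothed set. Coker and Cui [6] compute when a soft minimum closes the passage between two discs. De Sa and Ames [7] give topological obstructions for compact safe sets and continuous feedback. None of these results bounds the accuracy that validity costs as $N$ grows, and we know of no earlier bound of this kind.

We use viability [8], which is closely related to the exclusion of inevitable collision states [9]. Our lower bounds therefore also cover discontinuous, hybrid and predictive controllers.

### C. Harmonic potentials

A harmonic potential has no strict local minimum. This is Earnshaw's theorem [10], and it underlies harmonic path planning [11], [12] and barriers computed from Laplace's equation [13]. The exponent at which an inverse power becomes superharmonic is also classical; see [14] for the equilibria of such potentials. Our main results go in the converse direction. They show that a viable sum cannot decay much faster than a potential of this type.

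### D. Contributions

The table lists the least conservatism factor $K$, defined in Section II, for three classes of viable barriers. All implied constants depend only on $n$.

| Class | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| Isotropic sums (Theorem 1) | $e^{\Theta(N)}$ | $\Theta(N)$ | $\Theta(N^{1/(n-2)})$ |
| Sums of a universal kernel (Theorem 2) | $\Theta(N^2)$ | $\Theta(N/\ln N)$ | $\Theta(N^{1/(n-2)})$ |
| All barriers (Theorem 3) | $1/\sin(\pi/N)$ | $\Theta(\sqrt N)$ | $\Theta(N^{1/(n-1)})$ |

- The first row covers every radial nonincreasing $C^2$ kernel. Viability is assumed for only one $N$ and one threshold.
- The second row allows anisotropic kernels, but assumes viability for all $N$ and all thresholds. We characterize these kernels by a converse of Earnshaw's theorem.
- The third row is approached by an explicit smooth distance with two layers of summation.
- For $N\ge n+1$, the barrier built from (1) is viable exactly when $n\ge3$ and $h\ge2/(n-2)$. At the limiting value of $h$, no viable isotropic sum improves on it by more than a constant factor.

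## II. Problem statement

Let $n\ge2$ and $N\ge n+1$. A *cloud* is a tuple $\mathcal O=(o_1,\dots,o_N)$ of points of $\mathbb R^n$, with repetitions allowed. Write $d(p,\mathcal O)=\min_i\|p-o_i\|$. Fix a margin $\lambda>0$, which plays the role of the nominal margin $\bar\lambda$ of [1].

A *barrier* is a continuous function $B(p,\mathcal O)\in[-\infty,\infty)$ such that, for some finite $K$,

$$B\ge0\ \Rightarrow\ d\ge\lambda,\qquad\qquad d>K\lambda\ \Rightarrow\ B>0. \tag{2}$$

The least such $K\ge1$ is the *inflation* of $B$.

A barrier is *viable* if the following holds. For every differentiable motion $\mathcal O(t)$ of bounded speed and every $p_0$ with $B(p_0,\mathcal O(0))>0$, some continuous trajectory $p(t)$ from $p_0$ satisfies $B(p(t),\mathcal O(t))\ge0$ for all $t\ge0$. The trajectory may depend on the future and may be arbitrarily fast. Viability is thus necessary for any controller that promises to maintain $B\ge0$.

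**Problem 1 (Least inflation).** Find the infimum of $K$ over the viable barriers of a given class.

Only the sign of $B$ matters. We call a barrier a *sum* if it has the sign of

$$c-U(p),\qquad U(p)=\sum_{i=1}^N\phi(p-o_i), \tag{3}$$

and we then identify it with (3). The kernel $\phi:\mathbb R^n\to(-\infty,\infty]$ is continuous, and it is finite and $C^2$ away from $0$. We solve Problem 1 for three classes.

- **Isotropic sums.** Here $\phi(x)=\varphi(\|x\|)$ with $\varphi$ nonincreasing. Examples are $D^h-\lambda^2/2$, for which $\varphi(r)=r^{-2/h}$, and barriers $-\kappa^{-1}\ln\sum_ie^{-\kappa\beta(\|p-o_i\|)}$ with $\kappa>0$ and $\beta$ nondecreasing and $C^2$.
- **Sums of a universal kernel.** A *distance kernel* satisfies $\phi\ge0$, $\phi(0)=\infty$, and $\phi\to0$ at infinity. Every $c>0$ then makes (3) a barrier for some margin. The kernel is *universal* if (3) is viable for every $N$ and every $c>0$.
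- **All barriers.**

In each class, the designer may choose the barrier knowing $N$ and $\lambda$. In Sections IV and V, $C$ denotes positive constants that depend only on $n$.

## III. Pockets

A *pocket* is a bounded connected component of $\{p:B(p,\mathcal O)>0\}$ for some cloud. Its closure avoids the cloud, and $B=0$ on its boundary.

**Lemma 1 (Escape).** *A barrier without pockets is viable. A double integrator can realize the safe trajectory from any initial velocity, knowing only the initial data and a bound $w>0$ on the obstacle speeds.*

*Proof.* The component of $p_0$ is open and unbounded. It therefore contains a polygonal path from $p_0$ to a point $p_1$ with $\|p_1\|>\max_i\|o_i(0)\|+K\lambda+1$. By compactness, there is $\delta\in(0,1)$ such that $B>0$ whenever $p$ is within $\delta$ of the path and each $o_i$ is within $\delta$ of $o_i(0)$.

With large enough acceleration, the robot can brake, traverse the path, and acquire the velocity $wp_1/\|p_1\|$. It can do so before time $\delta/w$ and within $\delta$ of the path. Coasting then keeps $d>K\lambda$. ∎

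**Lemma 2 (Contraction).** *If an isotropic sum is viable, no cloud has $B(0,\mathcal O)>0$ and $B(\cdot,\mathcal O)<0$ on a sphere $\|p\|=\rho$.*

*Proof.* Suppose such a cloud exists, and let $o_i(t)=(1-\epsilon t)o_i$ for any $\epsilon>0$. Since $\varphi$ is nonincreasing, $B<0$ on the sphere of radius $(1-\epsilon t)\rho$ at each time $t<1/\epsilon$. A trajectory that starts inside and keeps $B\ge0$ cannot cross this sphere. Hence $d\to0$ as $t\to1/\epsilon$, contradicting (2). ∎

**Remark 1 (Static obstacles).** The controller of [1] enforces

$$\ddot B+k_1\dot B+k_2B\ge0,\qquad k_2>0,\quad k_1>2\sqrt{k_2}. \tag{4}$$

For a $C^2$ barrier, a pocket defeats (4) even if the cloud is static. Start in the pocket at a point where $\nabla B\ne0$, with velocity $\sigma\nabla B$ and $\sigma>0$. By variation of constants, $B$ stays above the solution of the corresponding equation with the same initial data. That solution is positive, so the robot stays in the pocket. For large $\sigma$, however, the solution exceeds the maximum of $B$ on the pocket.

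The lower bounds of Theorem 1 use viability only through Lemma 2. They therefore also hold if one requires instead that (4) be enforceable for all time, for static clouds, from every state with $B>0$ and $\dot B\ge0$.

## IV. Isotropic sums

### A. Lower bound

Consider a viable isotropic sum with inflation $K$, and scale lengths so that $\lambda=1$.

Place one point at distance less than $1$ from $p$ and send the others to infinity. By (2), the limit $\varphi_\infty$ of $\varphi$ is finite, and $\varphi(1)+(N-1)\varphi_\infty\ge c$. Subtract $\varphi_\infty$ from $\varphi$ and $N\varphi_\infty$ from $c$. Now $c>0$ by (2), and we rescale to $c=1$. Applying (2) also to $N$ coincident points, we have

$$\varphi(1)\ge1,\qquad \varphi(r)\downarrow0,\qquad \varphi(r)<1/N\ \text{ for } r>K. \tag{5}$$

Unused points can be placed far away, so Lemma 2 gives the following property.

> (P) No family of at most $N$ points has $U(0)<1$ and $U>1$ on a sphere centered at $0$.

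Put $f=2n\varphi$, $\Delta f=f''+(n-1)f'/r$, and $M=\lfloor N/(2n)\rfloor$. Assume $M\ge96n$. Since $f'\le0$, we have $f''=0$ wherever $f'=0$.

Property (P) concerns a single level of $U$, so it does not force $\Delta f\le0$. We will extract a weaker differential inequality from it.

#### 1) Step 1: shells

A *shell* of radius $r$ consists of the $2n$ points $\pm re_j$. Its contribution to $U$ at the origin has value $f(r)$, zero gradient, and Hessian $n^{-1}\Delta f(r)I$. We call $f(r)$ its *level*.

**Lemma 3 (Shell inequality).** *If $m\le M$ and $\sum_{j=1}^mf(\rho_j)=1$, then $\sum_{j=1}^m\Delta f(\rho_j)\le0$.*

*Proof.* Otherwise the shells of radii $\rho_j$ give $U$ a nondegenerate minimum of value $1$ at the origin. Thus $U>1$ on a small sphere. Some $j$ has $\Delta f(\rho_j)>0$, and hence $f'(\rho_j)<0$. Enlarging that shell slightly makes $U(0)<1$ and keeps $U>1$ on the sphere. This contradicts (P). ∎

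#### 2) Step 2: a point of moderate slope

Choose $r_0$ with $f(r_0)=1/M$. By (5), $1\le r_0\le K$. Take $M-1$ shells of radius $r_0$, so that $U(0)<1$.

A point of norm $r_0/\sqrt n$ has a coordinate of modulus at least $r_0/n$. It is therefore within $\beta r_0$ of some $\pm r_0e_j$, where $\beta=\sqrt{1-1/n}$. Property (P) gives $(M-1)\varphi(\beta r_0)\le1$, and so $f(\beta r_0)\le4n/M$.

Since $1-\beta\ge1/(2n)$, the mean value theorem gives $r_1\in(\beta r_0,r_0)$ such that $a=f(r_1)$ satisfies

$$\frac1M\le a\le\frac{4n}M\le\frac1{24},\qquad |f'(r_1)|\le\frac{8n^2a}{r_1}. \tag{6}$$

#### 3) Step 3: a differential inequality

We test one radius by repeating its shell, and we fill the remaining level with pairs of distant shells. Averaging over the pairs replaces their unknown second derivatives by first derivatives. Similar pairings are used in average-case bin packing [15].

**Lemma 4 (Approximate superharmonicity).** *There is $R\in[1,K]$ such that $f(R)=3a$, $|f'(R)|\le Ca/R$, and*

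$$\Delta f\le Cf/R^2\quad\text{wherever } a\le f\le1/2.$$

*Proof.* For $x\in(0,1]$, let $r(x)\ge1$ be the largest radius of level $x$. Set

$$v(x)=|f'(r(x))|,\qquad G(x)=\Delta f(r(x)).$$

If a level is attained more than once, $f'$ and $f''$ vanish on its whole interval. Hence $|f'|=v(f)$ and $\Delta f=G(f)$ wherever $0<f\le1$. The substitution $x=f(r)$ gives

$$\int_a^bG\,dx=\frac{v(b)^2-v(a)^2}2-(n-1)\int_a^b\frac{v(x)}{r(x)}\,dx. \tag{7}$$

Let $R=r(3a)$, so that $1\le R\le r_1\le K$. Define

$$V=\max_{[a,3a]}v,\qquad \kappa=\max\Big\{0,\ \max_{[a,1/2]}\frac{G(x)}x\Big\},\qquad E=\frac{v(a)^2}2+\frac{2(n-1)aV}R .$$

The maxima exist because $|f'|$ and $\Delta f/f$ are continuous on the corresponding compact intervals of radii. By (7),

$$0\le\tfrac12v(b)^2\le E+\int_a^bG\,dx\qquad(a\le b\le3a). \tag{8}$$

We claim that $\kappa a^2\le2E$. Suppose $\kappa>0$, and let it be attained at $x_*$. Choose an integer $m$ with $mx_*\in(1/4,1/2]$, and put $\sigma=1-mx_*$. The interval $[\sigma/(4a),\sigma/(3a)]$ has length at least $1$, so it contains an integer $k$. Then

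$$b=\sigma/k-a\in[2a,3a],\qquad k\le1/(4a).$$

For $y\in[a,b]$, take $m$ shells of level $x_*$, $k$ shells of level $y$, and $k$ shells of level $a+b-y$. The levels sum to $1$. Each is at least $a\ge1/M$, so there are at most $M$ shells. Lemma 3 gives

$$mG(x_*)+kG(y)+kG(a+b-y)\le0.$$

Averaging over $y$ and using (8), we obtain

$$\frac\kappa4\le-\frac{2k}{b-a}\int_a^bG\,dx\le\frac{E}{2a^2}.$$

This proves the claim.

Now apply (8) at a maximizer of $v$, and use $G(x)\le\kappa x$. This gives $V^2/2\le E+4\kappa a^2\le9E$, that is,

$$V^2\le9v(a)^2+36(n-1)aV/R.$$

By (6), $V\le3v(a)+36(n-1)a/R\le Ca/R$. Hence $E\le Ca^2/R^2$ and $\kappa\le C/R^2$. ∎

#### 4) Step 4: integration

Let $u(\tau)=f(R\tau)$ on $[\tau_*,1]$, where $\tau_*=r(1/2)/R\ge1/K$. By Lemma 4,

$$(\tau^{n-1}u')'\le C\tau^{n-1}u,\qquad u(1)=3a,\qquad |u'(1)|\le Ca.$$

Put

$$Y(\tau)=a+\int_\tau^1t^{n-1}u(t)\,dt,\qquad \Gamma(\tau)=\int_\tau^1t^{1-n}\,dt.$$

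One integration gives $-\tau^{n-1}u'\le CY$. Since $Y$ is nonincreasing, a second gives $u\le CY(1+\Gamma)$.

As $\tau^{n-1}\Gamma(\tau)\le1$, it follows that $-Y'=\tau^{n-1}u\le CY$. Grönwall's inequality gives $Y\le Ca$. Evaluating $u$ at $\tau_*$ and using $a\le C/N$, we conclude that

$$N\le C\big(1+\Gamma(1/K)\big). \tag{9}$$

### B. A matching planar kernel

The planar harmonic kernel $-\ln r$ is unbounded below, so it does not define a barrier. We use instead the decreasing function

$$\psi(r)=2e^{-r}+\int_r^\infty\frac{e^{-t}}t\,dt .$$

Direct computation in $\mathbb R^2$ gives

$$\Delta\psi=\Big(2-\frac1r\Big)e^{-r},\qquad \psi\le\Big(2+\frac1r\Big)e^{-r},\qquad \int_{\mathbb R}\psi(|t|)\,dt=6. \tag{10}$$

**Lemma 5 (Planar barrier).** *Let $n=2$, and scale lengths so that $\lambda=e^{-4N}$. Then $B=4N-\sum_i\psi(\|p-o_i\|)$ is a barrier without pockets, and $K\le e^{4N}$.*

*Proof.* For $r\le\lambda$ we have $\psi(r)\ge\ln(1/r)-1+2e^{-r}>4N$. For $r\ge1$ we have $\psi(r)<4$. Thus (2) holds with $K=e^{4N}$.

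Suppose $\Omega$ is a pocket. We first bound its projection $J$ on the first axis, in the spirit of Pólya's theorem on lemniscates [16]. The vertical line through each $t\in J$ meets $\partial\Omega$, so

$$4N\le\sum_i\psi(|t-o_{i,1}|).$$

Integrating over $J$ and using (10) gives $|J|\le3/2$.

Let $t_0$ be the midpoint of $J$. The function $z(p)=\cos(p_1-t_0)$ is positive on $\bar\Omega$ and satisfies $\Delta z=-z$. The maximum $\mu>0$ of $B/z$ is attained inside $\Omega$. At that point, $B-\mu z$ has a local maximum equal to zero, so $\Delta B\le-\mu z=-B$. But (10) gives $\Delta\psi+\psi<4$, and hence $\Delta B+B>0$. This is a contradiction. ∎

**Theorem 1 (Isotropic sums).** *For each $n\ge2$ there are $c_n>0$ and $N_0$ such that, for $N\ge N_0$, every viable isotropic sum satisfies*

$$K\ge e^{c_2N}\quad(n=2),\qquad\qquad K\ge c_nN^{1/(n-2)}\quad(n\ge3).$$

*For every $N$, there are viable isotropic sums with $K\le e^{4N}$ when $n=2$, and with $K=N^{1/(n-2)}$ when $n\ge3$.*

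*Proof.* We have $\Gamma(1/K)=\ln K$ for $n=2$ and $\Gamma(1/K)\le K^{n-2}$ for $n\ge3$. So (9) gives the lower bounds.

Lemmas 5 and 1 give the planar upper bound. For $n\ge3$, take $\varphi(r)=r^{2-n}$ and $c=\lambda^{2-n}$. This barrier has inflation $N^{1/(n-2)}$ and is harmonic away from the cloud. The maximum principle excludes pockets, and Lemma 1 applies. ∎

## V. Universal kernels

### A. Characterization

**Lemma 6 (Converse of Earnshaw's theorem).** *A distance kernel is universal if and only if there are a symmetric matrix $A\succeq0$ and a vector $b$, not both zero, such that*

$$\mathcal L\phi:=\tfrac12\operatorname{tr}(A\nabla^2\phi)+b^\top\nabla\phi\le0\quad\text{on }\mathbb R^n\setminus\{0\}. \tag{11}$$

*Proof.* Assume (11), and choose $\xi$ with $\frac12\xi^\top A\xi+b^\top\xi>0$. On a pocket, $B+\epsilon e^{\xi^\top p}$ would have an interior maximum for small $\epsilon>0$. This is impossible, because $\mathcal L$ of this function is positive. Lemma 1 gives viability.

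Conversely, consider the convex cone generated by the pairs $(\nabla\phi(x),\nabla^2\phi(x))$ with $x\ne0$. Suppose it misses $\{0\}\times\{H:H\succ0\}$. Then some nonzero linear functional is nonpositive on the first cone and nonnegative on the second. This gives (11) with $A\succeq0$.

Suppose instead that the cones meet. Then a finite combination $\sum_kw_k\phi(p+x_k)$ with $w_k>0$ has a nondegenerate local minimum at $p=0$. Add a term $w_0\phi(p+x_0)$ with $w_0>0$ small and $\nabla\phi(x_0)\ne0$, and perturb all weights to positive rationals. By the implicit function theorem, a nondegenerate minimum persists at a point $p_*$ with $\nabla\phi(p_*+x_0)\ne0$. Multiplying by a large common denominator turns the combination into the potential $U$ of a cloud.

Give one copy of the point $-x_0$ an arbitrarily small constant velocity such that $\partial_tU(p_*,0)>0$. Put $c=U(p_*,0)$. There are a closed ball $Z$ around $p_*$ and a time $\tau>0$ such that

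- $U(\cdot,0)\ge c$ on $Z$;
- $U>c$ on $\partial Z\times[-\tau,\tau]$;
- $\partial_tU>0$ on $Z\times[-\tau,\tau]$.

In particular, $0\le U(p_*,-\tau)<c$. A trajectory that starts from $p_*$ at time $-\tau$ and keeps $U\le c$ cannot leave $Z$. Yet $U(\cdot,\tau)>c$ on all of $Z$. So $\phi$ is not universal. ∎

### B. Lower bound

The operator in (11) may depend on $N$, so we need an estimate that is uniform in $(A,b)$. We use the standard comparison of hitting probabilities with occupation times; see, for example, [17]. Define

$$I_2(R)=\sqrt R,\qquad I_3(R)=R\ln R,\qquad I_n(R)=R^{n-2}\quad(n\ge4).$$

**Lemma 7 (Uniform hitting estimate).** *Let $X_t=bt+A^{1/2}W_t$, where $W$ is a standard Brownian motion, and suppose $R=\max(\|b\|,\|A\|^{1/2})\ge2$. There is $y$ with $\|y\|\ge R$ such that $X$ comes within distance $1$ of $y$ with probability $P_y\ge1/(CI_n(R))$.*

*Proof.* Rotate coordinates so that $A=\operatorname{diag}(\sigma_i^2)$, with $\sigma_i\ge0$ and $\sigma_1$ largest. Take $y=b\pm\sigma_1e_1$, with the sign chosen so that $\|y\|\ge R$. Set

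$$\ell=n^{-1/2},\quad Q=[-\ell,\ell]^n,\quad s_i=\max(1,\sigma_i),\quad \nu=\max\Big(1,\max_i\frac{|b_i|}{s_i}\Big).$$

Let $T$ be the time that $X$ spends in $y+Q$ during $[1,2]$.

For $1\le t\le1+\ell/(2\nu)$, we can write

$$X^i_t-y_i=\sigma_i(W^i_t-\epsilon_i)+b_i(t-1),\qquad |\epsilon_i|\le1,\quad |b_i(t-1)|\le\ell s_i/2.$$

In both cases $\sigma_i\le1$ and $\sigma_i>1$, this has modulus at most $\ell$ whenever $W_t^i$ lies in a certain subinterval of $[-3,3]$ of length $\ell/s_i$. The coordinates are independent, so

$$\mathbb E\,T\ge\Big(C\nu\prod_is_i\Big)^{-1}.$$

Let $q_i(t)=\mathbb P(|X_t^i|\le2)$. The cube $Q$ lies in the unit ball. The strong Markov property, applied at the first time $t\ge1$ with $X_t\in y+Q$, gives $\mathbb E\,T\le P_y\int_0^1\prod_iq_i\,dt$. Hence

$$\frac1{P_y}\le C\int_0^1\nu\prod_is_iq_i(t)\,dt. \tag{12}$$

For $0<t\le1$ we have

$$s_iq_i(t)\le C\min(R,t^{-1/2}),\qquad |b_i|\,q_i(t)\le C\min(R,t^{-1}). \tag{13}$$

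The bounds by $R$ follow from $q_i\le1$. The bound by $t^{-1/2}$ is trivial if $\sigma_i\le1$, and otherwise follows from the maximum of the Gaussian density. The bound by $t^{-1}$ is trivial if $|b_i|t\le4$.

If $|b_i|t>4$, the event defining $q_i$ puts $\sigma_iW^i_t$ in an interval of length $4$ at distance at least $|b_i|t/2$ from zero. Every centered Gaussian density is at most $1/|z|$ at $z$, so $q_i\le8/(|b_i|t)$. When $\sigma_i=0$, this event is empty. This proves (13).

If $\nu=|b_j|/s_j>1$, use the second bound of (13) for coordinate $j$ and the first bound for the others. If $\nu=1$, use the first bound throughout, together with $t^{-1/2}\le t^{-1}$. In both cases, (12) gives

$$\begin{aligned}\frac1{P_y}&\le C\int_0^1\min(R,t^{-1/2})^{n-1}\min(R,t^{-1})\,dt\\&=C\Big(R^{n-2}+R\int_{R^{-2}}^{R^{-1}}t^{-\frac{n-1}2}\,dt+\int_{R^{-1}}^1t^{-\frac{n+1}2}\,dt\Big).\end{aligned}$$

Each of the three terms is at most $CI_n(R)$. ∎

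### C. Matching kernels

**Lemma 8 (Kernels with drift).** *There are sums of a universal kernel with $K\le CN^2$ in $\mathbb R^2$, and with $K\le CN/\ln N$ in $\mathbb R^3$.*

*Proof.* Scale lengths so that $\lambda=1$.

In $\mathbb R^2$, let $\mathcal K_0(r)=\int_0^\infty e^{-r\cosh t}dt$ be the modified Bessel function, and take

$$\phi(x)=e^{x_2}\mathcal K_0(\|x\|).$$

Bessel's equation gives $\Delta\phi-2\partial_2\phi=0$ away from $0$. The inequality $\cosh t\ge1+t^2/2$ gives $\phi(x)\le\sqrt{\pi/(2\|x\|)}$. Thus $\phi$ is a distance kernel, and it is universal by Lemma 6. It exceeds $c=\mathcal K_0(1)/e$ on the open unit disc. With this threshold, (2) holds with $K=\pi N^2/(2c^2)$.

In $\mathbb R^3$, write $x=(y,z)\in\mathbb R^2\times\mathbb R$, and put

$$\Lambda=\sqrt N,\qquad \rho=\sqrt{\|y\|^2/\Lambda+z^2},\qquad \Psi=e^{z-\rho}/\rho .$$

Let $\mathcal L=\Lambda\Delta_y+\partial_z^2-2\partial_z$. The identity $(\Delta-1)(e^{-r}/r)=-4\pi\delta_0$ gives $\mathcal L\Psi=-4\pi\Lambda\delta_0$.

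Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ for $\|x\|\le3$ and vanishes for $\|x\|\ge4$. Take

$$\phi=\Psi+\chi*\Psi .$$

Then $\phi(0)=\infty$. Away from $0$, the kernel is smooth and $\mathcal L\phi=-4\pi\Lambda\chi\le0$.

Since $\rho-z\ge\|y\|^2/(2\Lambda\rho)$, we have $\Psi\le\min(1/|z|,\Lambda/\|y\|^2)$. Hence $\Psi(x)\le2/\|x\|$ for $\|x\|\ge\Lambda$, and

$$\phi(x)\le C/\|x\|\quad\text{for }\|x\|\ge\Lambda+8. \tag{14}$$

So $\phi$ is a distance kernel, and it is universal by Lemma 6.

On the cylinder $\|y\|\le1$, $0\le z\le1$, we have $\rho\le z+\Lambda^{-1/2}$. Restricting the convolution to this cylinder gives, for $\|x\|\le1$,

$$\phi(x)\ge\frac\pi e\int_0^1\frac{dz}{z+\Lambda^{-1/2}}>\frac14\ln N .$$

Take $c=\frac14\ln N$. By (14), $K\le\max(\sqrt N+8,\ CN/\ln N)$, which has the required order. ∎

**Theorem 2 (Universal kernels).** *The infimum of the inflation over sums of a universal kernel is $\Theta(N^2)$ for $n=2$, $\Theta(N/\ln N)$ for $n=3$, and $\Theta(N^{1/(n-2)})$ for $n\ge4$.*

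*Proof.* The upper bounds follow from Lemma 8 and, for $n\ge4$, from the kernel $\|x\|^{2-n}$.

For the lower bounds, let $\lambda=1$. As in (5), condition (2) implies that $c>0$, that $\phi\ge c$ on the closed unit ball, and that $\phi(x)<c/N$ for $\|x\|>K$.

Take $(A,b)$ from Lemma 6, and multiply the pair by a positive constant so that $R=2K$ in Lemma 7. Let $y$ be the point given by that lemma, and stop $X_t-y$ when it reaches the unit ball. By (11) and Itô's formula, $\phi$ of the stopped process is a nonnegative local supermartingale, and hence a supermartingale. Therefore

$$cP_y\le\phi(-y)<c/N.$$

Lemma 7 gives $N\le CI_n(2K)$, which implies the three lower bounds. ∎

## VI. General barriers

Let $\theta$ be the least angle such that $N$ closed caps of angular radius $\theta$ cover the unit sphere of $\mathbb R^n$. Since $N\ge n+1$, we have $\theta<\pi/2$. In the plane, $\theta=\pi/N$. In general, the usual volume and packing bounds give $\theta=\Theta(N^{-1/(n-1)})$.

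We build a distance that takes a soft minimum over obstacles for each escape direction, and then a soft maximum over directions. Layered smoothing of this kind appears in [3]. Here the layers are chosen to make a power of the result subharmonic.

Fix $\eta\in(0,\theta/2)$. Choose a smooth nondecreasing $H:[0,\pi]\to[-1,1]$ that equals $\sin(\alpha-\eta)$ on $[0,\pi/2]$ and is constant near $\pi$. For a unit vector $u$, let

$$\gamma_u(x)=\|x\|H(\alpha),\qquad\gamma_u(0)=0,$$

where $\alpha$ is the angle between $u$ and $-x$. Choose unit vectors $u_1,\dots,u_m$ such that every direction is within angle $\eta$ of one of them. For $s\ge1$ and $q>2$, define

$$g_u=\Big(\sum_{i=1}^N\gamma_u(p-o_i)^{-s}\Big)^{-1/s},\qquad \hat d=\Big(\frac1m\sum_{j=1}^mg_{u_j}^{\,q}\Big)^{1/q}, \tag{15}$$

with $g_u=0$ if some $\gamma_u(p-o_i)\le0$.

**Lemma 9 (Subharmonicity).** *For all sufficiently large $q$, the function $\hat d^{\,q}$ is $C^2$ in $(p,\mathcal O)$ and subharmonic in $p$.*

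*Proof.* On the cone $\alpha\ge\eta$ with its vertex removed, $\gamma_u$ is smooth and homogeneous of degree one. It satisfies

$$u^\top\nabla\gamma_u=H'(\alpha)\sin\alpha-H(\alpha)\cos\alpha .$$

This equals $\sin\eta$ for $\alpha\le\pi/2$ and is positive on $(\pi/2,\pi]$. It is therefore at least some $\mu>0$.

Write $g=g_u$ and $\gamma_i=\gamma_u(p-o_i)$. Where $g>0$,

$$\nabla g=\sum_iw_i\nabla\gamma_i,\qquad w_i=(g/\gamma_i)^{s+1}\le1,\qquad \max_iw_i\ge N^{-2}.$$

Hence $\|\nabla g\|\ge\mu/N^2$. By homogeneity and $g\le\gamma_i\le\|p-o_i\|$, the first derivatives of $g$ in $(p,\mathcal O)$ are bounded by a constant $L$, and the second derivatives by $L/g$. This constant does not depend on $p$, $\mathcal O$ or $q$.

Since $q>2$, it follows that $g^q$ is $C^2$, with derivatives up to order two vanishing where $g=0$. Elsewhere,

$$\Delta g^q=qg^{q-2}\big((q-1)\|\nabla g\|^2+g\Delta g\big)\ge0$$

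once $q-1\ge nLN^4/\mu^2$. Summing over $j$ proves the lemma. ∎

**Theorem 3 (General barriers).** *Every viable barrier has $K\ge1/\sin\theta$. For each $\epsilon\in(0,1)$, the parameters in (15) can be chosen so that*

$$(1-\epsilon)\,d\sin\theta\le\hat d\le d,$$

*the function $\hat d$ is $C^2$ wherever $d>0$, and $\hat d-\lambda$ is viable for every $\lambda>0$. The infimum of the inflation is therefore exactly $1/\sin\theta$.*

*Proof.* Let $R<\lambda/\sin\theta$. Place the obstacles at distance $R$ from the origin, in the directions of the centers of a covering by $N$ caps. Every point of the sphere of radius $R\cos\theta$ is within $R\sin\theta<\lambda$ of an obstacle. This remains true when the cloud and the sphere contract as in Lemma 2, so no trajectory from the origin keeps $d\ge\lambda$. A viable barrier must therefore have $B(0,\mathcal O)\le0$. Hence $K\lambda\ge R$, which proves the lower bound.

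For the construction, $g_u\le d$ gives $\hat d\le d$. If $d>0$, the minimality of $\theta$ gives a direction at angle at least $\theta$ from every $o_i-p$. Some $u_j$ is then at angle at least $\theta-\eta$ from all of them. Consequently,

$$\hat d\ge m^{-1/q}N^{-1/s}\sin(\theta-2\eta)\,d .$$

Choose $\eta$ small, then $s$ large, and then $q$ large. Lemma 9 gives the regularity of $\hat d$. It also excludes pockets, by the maximum principle, and Lemma 1 gives viability. ∎

## VII. Results for the inverse-power distance

We now return to the barrier of [1].

**Corollary 1.** *Let $N\ge n+1$. The barrier $D^h-\lambda^2/2$ has inflation $N^{h/2}$. It is viable if and only if $n\ge3$ and $h\ge2/(n-2)$.*

*Proof.* With $s=2/h$, the barrier has the sign of $\lambda^{-s}-\sum_i\|p-o_i\|^{-s}$. This gives the inflation. Also,

$$\Delta r^{-s}=s(s+2-n)r^{-s-2}.$$

If $s\le n-2$, Lemma 6 gives viability.

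If $s>n-2$, place $n+1$ points at the vertices of a regular simplex of circumradius $r$ centered at $0$. By symmetry, their potential has zero gradient at $0$ and Hessian $\frac{n+1}n(\Delta r^{-s})I\succ0$. Choose $r$ so that $U(0)=\lambda^{-s}$, enlarge it slightly, and put any remaining points far away. Lemma 2 shows that the barrier is not viable. ∎

### A. A scenario in $\mathbb R^2$

In the plane, no value of $h$ is viable. For an explicit case, take $h=1$, $\lambda=0.57$, and three points on the unit circle at angles $0$ and $\pm2\pi/3$. Then $U(0)=3<\lambda^{-2}$. On the circle of radius $1/2$, at polar angle $\alpha$,

$$U=\frac{252}{65-16\cos3\alpha}\ge\frac{28}9>\lambda^{-2}.$$

Let the three points move slowly toward the origin. A slow robot near the origin has $B>0$ and $|\dot B|$ small, so it meets the initial conditions that [1] attaches to (4). Yet no continuous trajectory keeps $B\ge0$. From this open set of states, the closed loop in [1, Lemma 2] therefore has no solution defined for all time.

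The pocket is created by the smoothing. The exits between the points initially have clearance $\sqrt3/2>\lambda$.

### B. A scenario in $\mathbb R^3$

Here viability requires $h\ge2$, and hence $K\ge N$. With $\lambda=0.1$ m and $h=2$, a tight cluster of $1000$ points excludes a ball of radius about $100$ m. By Theorem 1, another viable isotropic sum can reduce the inflation only by a constant factor. A universal anisotropic kernel can gain a factor of order $\ln N$ and no more. The distance (15) reduces the inflation to order $\sqrt N$.

## VIII. Conclusion

We determined the cost of viability for three classes of barriers among moving points. An isotropic sum must be exponentially conservative in the plane. For $n\ge3$, the distance of [1] at its harmonic exponent is optimal among viable isotropic sums, up to a constant factor. Among universal kernels, anisotropy improves the order only in dimensions two and three. A second layer of summation approaches the geometric optimum.

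The bounds are worst-case over all clouds, and their constants have not been optimized. The constructions establish viability without actuator limits; they do not supply a continuous feedback or convergence to a path. One case remains open: anisotropic sums required to be viable for only one $N$ and one threshold. Their least inflation lies between the values given by Theorems 3 and 2.
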